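# Sequential Shortest Path Interdiction with Fixed Sensors: The Trade-Off between Monitoring and Learning Time on Bounded-Degree Two-Way Networks

Claude

*Autonomous unpublished manuscript*

An interdictor who does not know the arc costs of a network repeatedly blocks up to $k$ arcs, and an evader responds with a shortest path. The interdictor observes the cost of that path, but sees the evader only on links that carry a permanent sensor, including all links at the source and the destination. We ask how many sensors she needs to find an optimal interdiction quickly, in the worst case over costs, tie-breaking and budgets up to $k$.

Let $\varphi(r)$ be the least number of sensors that divides the network into zones of perimeter at most $r$. On every network with $m$ arcs, $\varphi(r)$ sensors allow a greedy and robust policy to converge in $m^{O(r)}$ periods. Our main result is a converse for every two-way network of bounded degree. For fixed $\varepsilon>0$ and $r\le k$, with fewer than $\varphi(r)/(1+\varepsilon)$ sensors, every placement and every randomized policy needs $2^{r/\mathrm{polylog}\,r}$ periods once $r$ is large. We also give a polynomial-time placement algorithm with polylogarithmic guarantees. On the square grid, $m/(\log m)^{1+o(1)}$ well-placed sensors are necessary and sufficient for polynomial convergence, whereas randomly placed sensors have a sharp threshold at density $1/2$.

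*Key words:* network interdiction, shortest path, learning, limited feedback, sensor placement, treewidth

## 1. Introduction

**Background and Motivation.** In shortest path interdiction, an interdictor removes arcs so as to make an evader's cheapest route as expensive as possible (Israeli and Wood 2002). Borrero et al. (2016) introduce a repeated version in which she must learn the costs from his responses. They measure a policy by its *time-stability*, the number of periods before it settles on a full-information optimum. When the evader's path is observed, a linear number of periods suffices, even if only the total cost of the path is revealed (Borrero et al. 2019). Ketkov and Prokopyev (2020) study the interaction from the evader's side.

Yang et al. (2021) ask how much of this feedback can be given up. If only the total cost is observed, their greedy, robust and non-repetitive (GRN) policies may need exponentially many periods. If each traversed arc is also revealed with probability $p_r$, and then its cost with probability $p_v$, the expected time-stability is at most $m/(p_rp_v)$.

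**Fixed Sensors and Limited Feedback.** The latter bound requires every arc to be observable. However, one motivation given by Yang et al. (2021) is surveillance that covers only some passage points. With permanent installations, the rest of the network is never seen, however long the interdictor waits. Her first decisions are then how many sensors to buy and where to put them.

Earlier work on sensor placement has other goals. In Morton et al. (2007), sensors are the means of interdiction and the network data are known. In the *tracking paths* problem (Banik et al. 2017, Eppstein et al. 2019), the readings must identify the path, which on a grid takes a linear number of sensors. The interdictor needs only to find the best arcs to block. To our knowledge, the amount of monitoring that this requires has not been characterized.

One obstacle is easy to see. Suppose that many unmonitored routes join two well-connected nodes, and that an unknown set of $k$ of these routes is cheap. Then the feedback does not change until exactly those $k$ routes are blocked. We show that on two-way networks of bounded degree, versions of this obstacle account for essentially all the monitoring that is needed.

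**Contribution.** Throughout, the evader is greedy, the links at the source and the destination are monitored, and guarantees are worst case over costs and tie-breaking.

Our main result, Theorem 4, describes the trade-off between sensors and time on each individual two-way network of bounded degree. It determines the number of sensors up to a factor $1+\varepsilon$, and the logarithm of the time-stability up to polylogarithmic factors. It combines three results:

- On any directed network, monitoring the boundaries of zones of perimeter at most $r$ gives time-stability $m^{O(r)}$ (Theorem 1).
- On any two-way network, a large *hideout* in the unmonitored part forces every policy to take nearly exponentially many periods in the order of the hideout, provided the budget can be that large (Theorem 2).
- If degrees are bounded, a placement without a large hideout can be replaced by small zones, using at most $1+\varepsilon$ times as many sensors (Theorem 3).

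The first result applies the dimension argument of Borrero et al. (2019) in a lifted space. The second rests on a structure theorem of Chuzhoy and Tan (2021). Other borrowed techniques are credited where they are used.

Section 2 presents the model and the policies, and Section 3 states the trade-off. Section 4 treats the computation of placements, Section 5 treats grids, and Section 6 concludes. The proofs are in Appendix A.

## 2. Mathematical Model and Interdiction Policies

**Table 1. Main notation**

| Symbol | Meaning |
|---|---|
| $V$, $G^\circ$ | Inner nodes, and the graph of links between them |
| $\Delta$ | Maximum number of links at an inner node |
| $E_0$ | Links at the source or the destination |
| $M$, $H_M$ | Monitored links, and the graph of unmonitored links |
| $p(U)$ | Perimeter of a zone $U$ |
| $\varphi(r)$ | Fewest sensors that give zones of perimeter at most $r$ |
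| $\tau^*(M,k)$ | Minimax time-stability for budgets up to $k$ |

### 2.1. Problem Description

Let $G=(N,A)$ be a weakly connected simple directed network with $n$ nodes and $m$ arcs. Its *terminals* are the source $1$ and the destination $n$. The nodes in $V:=N\setminus\{1,n\}$ are *inner*.

A *link* is an unordered pair of nodes joined by an arc. The network is *two-way* if every link carries both of its arcs. Let $G^\circ$ be the undirected graph of links on $V$, and let $E_0$ be the set of links at the terminals. Let $\Delta$ be the maximum number of links at an inner node. The degrees of the terminals are unrestricted.

The cost vector $c$ is fixed, and the interdictor knows $G$ and finite bounds $0\le\ell\le c\le u$. For $I\subseteq A$, let $z(I)$ be the cost of a shortest $1$–$n$ path in $G(I):=(N,A\setminus I)$. In each period $t=0,1,\dots$, she blocks a set $I^t$ of at most $k$ arcs. The evader then takes a simple shortest path $P^t$ of his choice in $G(I^t)$, at cost $z^t=z(I^t)$.

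As in Yang et al. (2021), no $k$ arcs disconnect $n$ from $1$. With $z^*:=\max_{|I|\le k}z(I)$, the time-stability of a policy $\pi$ is
$$\tau^\pi:=\min\{t:\ z^s=z^*\text{ for all }s\ge t\}.$$
It counts periods, and places no limit on the computation within a period.

### 2.2. Feedback

**Definition 1. [Sensor feedback.]** A *layout* is a set of links $M\supseteq E_0$. Under $M$, the interdictor observes in period $t$ the cost $z^t$ and the set of arcs of $P^t$ that lie on links of $M$. The *blind graph* $H_M$ is obtained from $G^\circ$ by deleting the links of $M$. ■

Monitoring every link gives the response-perfect feedback of Borrero et al. (2019). The layout $M=E_0$ reveals only the total cost and the first and last arcs.

Sensors are installed in advance, so a layout should work for all cost bounds and all budgets up to $k$. We therefore evaluate it by
$$\tau^*(M,k):=\sup_{k'\le k,\ \ell,\ u}\ \ \inf_{\pi}\ \ \sup_{c,\ \text{tie-breaking}}\ \mathbb E[\tau^\pi],$$
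where $\pi$ ranges over all randomized policies with budget $k'$, and $z^*$ refers to that budget. Trying every decision shows that $\tau^*(M,k)\le(m+1)^k$.

### 2.3. Zone Policies

**Preliminaries.** For $U\subseteq V$, let $d(U)$ count the links between $U$ and $V\setminus U$. Let $d_1(U)$ and $d_n(U)$ count the links from $U$ to nodes $1$ and $n$. The *perimeter* of $U$ is
$$p(U):=d(U)+\min\{d_1(U),d_n(U)\}.$$
By blocking either all entrances or all exits, the interdictor can keep the evader out of $U$ with at most $p(U)$ arcs.

**Definition 2.** An *$r$-zoning* is a partition of $V$ into *zones* of perimeter at most $r$. Its layout consists of $E_0$ and all links between different zones. For an integer $r\ge\Delta$, let $\varphi(r)$ be the minimum size of the layout of an $r$-zoning. ■

Fix an $r$-zoning, and let $A(U)$ be the set of arcs inside zone $U$. A decision $I$ is *reduced* if $|I|\le k$ and $|I\cap A(U)|\le r$ for every zone.

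A *scenario* consists of a zone $U$, a set $J\subseteq A(U)$ with $|J|\le r$, and sets $U^{\rm in},U^{\rm out}\subseteq U$ of equal size at most $r$. We require that some nonnegative flow on $A(U)\setminus J$ has net supply $\mathbf 1_{U^{\rm in}}-\mathbf 1_{U^{\rm out}}$. The *cost* of the scenario is the minimum cost of such a flow.

Let $\omega(c)\in\mathbb R^D$ list the costs of all scenarios and of all arcs that are not inside a zone. For a reduced $I$ and a $1$–$n$ path $P$ in $G(I)$, let $x(I,P)\in\{0,1\}^D$ mark:

- the arcs of $P$ that are not inside a zone; and
- for each zone $U$, the scenario given by $I\cap A(U)$ and the nodes at which $P$ enters and leaves $U$.

These are valid scenarios, because $P$ enters and leaves $U$ equally often and at most $p(U)$ times. The feedback determines $x(I^t,P^t)$.

**Information Update.** The consistent cost vectors need not form a convex set (Yang et al. 2021, Example 2). In the lifted space we use the polyhedra
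$$\mathcal W^0:=\{\hat\omega:\ \omega(\ell)\le\hat\omega\le\omega(u)\},\qquad \mathcal W^{t+1}:=\mathcal W^t\cap\{\hat\omega:\ \hat\omega^\top x(I^t,P^t)=z^t\}.$$

**Definition 3.** A *zone policy* chooses $I^t$ attaining
$$z_R^{t,*}:=\max_{I\text{ reduced}}\ \ \min_{P\text{ in }G(I)}\ \ \max_{\hat\omega\in\mathcal W^t}\ \hat\omega^\top x(I,P).$$
Once $z^t=z_R^{t,*}$, it keeps $I^t$ forever. ■

This is the greedy and robust rule of Yang et al. (2021), with scenarios in place of unmonitored arcs.

## 3. Zone Policies under Sensor Feedback

### 3.1. Convergence

**Theorem 1.** *Consider any directed network and any $r$-zoning, and let $\nu:=1+\max_U\max\{|U|,|A(U)|\}$. For every budget, cost vector and tie-breaking, a zone policy $\pi$ satisfies $z^t\le z^*\le z_R^{t,*}$ and*
$$\tau^\pi\le D\le m+n\min\{\nu^{3r},\,8^{\nu}\}.$$

The bound does not depend on $k$. A zone may be very large, and the evader's route through it may never be identified.

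### 3.2. Necessity of Small Zones

An arbitrary layout need not enclose any small region. We measure what it leaves unobserved by adapting the *havens* of Seymour and Thomas (1993).

**Definition 4. [Hideout.]** A *hideout of order* $\theta\ge1$ for $M$ assigns to every $X\subseteq V$ with $|X|<\theta$ a component $\beta(X)$ of $H_M-X$, so that:

(i) $\beta(X')\subseteq\beta(X)$ whenever $X\subseteq X'$; and

(ii) the component of $G^\circ-X$ containing $\beta(X)$ contains a neighbor of $1$ and a neighbor of $n$. ■

Thus a hideout is an unmonitored region that fewer than $\theta$ nodes can neither break up nor cut off from a terminal. For a sufficiently large absolute constant $C$, put
$$h(\theta):=\left\lfloor\frac{\theta}{C\,(\log_2(\theta+2))^{C}}\right\rfloor.$$

**Theorem 2.** *Let $G$ be a two-way network, with arbitrary degrees. If $M$ has a hideout of order $\theta$, then*
$$\tau^*(M,k)\ge\tfrac12\left(2^{\min\{k,h(\theta)\}}-1\right).$$

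The instances in the proof have budget $\min\{k,h(\theta)\}$ and costs in $\{0,1\}$, and the evader breaks ties by a stationary rule. The same lower bound holds for the expected regret $\mathbb E\sum_t(z^*-z^t)$.

**Theorem 3.** *Let $\varepsilon\in(0,1]$. If $M$ has no hideout of order $\theta$, then $\varphi(r)\le(1+\varepsilon)|M|$ for every integer $r\ge17\Delta\theta/\varepsilon$.*

### 3.3. The Trade-Off

**Theorem 4.** *Let $G$ be a two-way network, let $r\ge\Delta$ be an integer, and let $\varepsilon\in(0,1]$.*

*(a) Some layout $M$ with $\varphi(r)$ links has $\tau^*(M,k)\le m^{O(r)}$ for every $k$.*

*(b) Every layout $M$ with fewer than $\varphi(r)/(1+\varepsilon)$ links has*
$$\tau^*(M,k)\ge\tfrac12\left(2^{\min\{k,h(\theta)\}}-1\right),\qquad\text{where }\theta=\left\lfloor\frac{\varepsilon r}{17\Delta}\right\rfloor.$$

For fixed $\Delta$ and $\varepsilon$, and large $r\le k$, the two exponents are $O(r\log m)$ and $\Omega(r/\log^Cr)$. Within these factors, no placement and no use of the feedback improves on enclosing small zones and acting greedily. The range $r>k$ is of little interest, since enumeration already takes $m^{O(k)}$ periods.

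**Remark 1.** Suppose that a sensor reports each passage independently with probability $p_r>0$, as in response-imperfect feedback. The lower bounds persist, because this feedback can be simulated from ours. If the evader's tie-breaking is stationary, the upper bound persists too, up to repetition. By a union bound, playing each decision $\lceil p_r^{-1}\ln(m(D+1)/\eta)\rceil$ times recovers all the feedback that a zone policy needs, with probability at least $1-\eta$. ■

## 4. Computing Layouts

Theorem 4 reduces sensor placement to a graph partitioning problem in which costs play no role. That problem can be approximated efficiently.

**Proposition 1.** *Given $G$ and $r\ge\Delta$, one can compute in polynomial time an $O(r\log n)$-zoning whose layout has $O(\varphi(r)\log^2n)$ links.*

The resulting layouts compete with all layouts, for all budgets at once.

**Corollary 1.** *Given a two-way network and an integer $\sigma\ge|E_0|$, one can compute in polynomial time a layout $M'$ with $O(\sigma\log^2n)$ links such that, for every $k$ and every layout $M$ with $|M|\le\sigma$,*
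$$\tau^*(M',k)\le\big(\tau^*(M,k)+2\big)^{\Delta\,\mathrm{polylog}\,m}.$$

## 5. Designed and Random Layouts on Grids

In this section $G$ is two-way and $G^\circ$ is the $L\times L$ grid. Node $1$ is linked to the left column, node $n$ is linked to the right column, and $k=L-1$.

**Corollary 2.** *For $4/L\le\delta\le1/32$,*
$$\tfrac12\left(2^{h(\lfloor1/(544\delta)\rfloor)}-1\right)\ \le\ \min_{|M|\le\delta L^2}\tau^*(M,k)\ \le\ m\,2^{O(\delta^{-1}\log\delta^{-1})}.$$
*Hence, for every fixed $a>1$, the fewest sensors that give $\tau^*(M,k)\le m^a$ is $m/(\log m)^{1+o(1)}$.*

Identifying the path would require a sensor on every unit square. Learning to interdict in polynomially many periods requires a vanishing fraction of that number.

Next, suppose that the observed links are drawn at random once, instead of anew in every period as in Yang et al. (2021).

**Corollary 3.** *Fix $\rho\in(0,1)$, and let $M$ contain each link of $G^\circ$ independently with probability $\rho$. With probability tending to one as $L\to\infty$:*

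*(a) if $\rho>1/2$, then $\tau^*(M,k)\le m^{O(1)}$;*

*(b) if $\rho<1/2$, then $\tau^*(M,k)\ge2^{\sqrt m/\mathrm{polylog}\,m}$.*

*The implied constants depend on $\rho$.*

## 6. Conclusions

On two-way networks of bounded degree, the worst-case value of permanent monitoring is governed by the single function $\varphi$. Sensors should be used to enclose zones of small perimeter. Placement can matter much more than number: on a large grid, a designed layout covering a vanishing fraction of the links gives polynomial convergence, while a random layout covering 49% of them does not.

Several questions remain open. The trade-off loses a factor $\Delta$ in the exponent, and the lower bound does not cover networks with one-way links. The hard instances use ties in an essential way, so they say nothing about typical costs. Finally, the upper bound requires a greedy evader, since a strategic one could distort the observed cost with unobserved detours.

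## Appendix A: Proofs for Theoretical Results

### A.1. The Upper Bound

**Proof of Theorem 1.** First, some optimal decision is reduced. Suppose that $I$ has more than $r$ arcs inside a zone $U$. Replace them by the arcs entering $U$ from nodes other than $n$, or by the arcs leaving $U$ for nodes other than $1$, whichever are fewer. At most $p(U)\le r$ arcs are added, and none is inside a zone. Every remaining simple $1$–$n$ path avoids $U$, and hence avoids the old $I$. So $z$ does not decrease, and we can repeat this for each zone.

Second, for every reduced $I$ and every $1$–$n$ path $P$ in $G(I)$,
$$z(I)\ \le\ \omega(c)^\top x(I,P)\ \le\ \sum_{a\in P}c_a.\tag{1}$$
The right inequality holds because the part of $P$ in each zone is a feasible flow for its scenario. For the left one, replace these parts by optimal flows. The result is a unit $1$–$n$ flow in $G(I)$, whose cost is at least $z(I)$ because $c\ge0$.

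By (1), $\omega(c)^\top x(I^t,P^t)=z^t$. Since $\omega$ is monotone in $c$, it follows that $\omega(c)\in\mathcal W^t$ for all $t$. Applying (1) to a reduced optimal decision gives $z^*\le z_R^{t,*}$. The inequality $z^t\le z^*$ holds by definition.

In some period $t\le D$, the vector $x(I^t,P^t)$ lies in the span of its predecessors. Then $\hat\omega^\top x(I^t,P^t)=z^t$ for every $\hat\omega\in\mathcal W^t$. Unless the policy has already settled, this gives $z_R^{t,*}\le z^t$, so it settles now. It settles only when $z^t=z^*$, so $\tau^\pi\le D$.

Finally, a scenario in a given zone is specified by three subsets of size at most $r$, each taken from a set of fewer than $\nu$ elements. Each subset has at most $\min\{\nu^r,2^\nu\}$ choices. ■

### A.2. The Lower Bound

We find in the blind graph two robustly connected cores joined by many corridors, with one core reachable from the source and the other from the destination. We then hide the cheap arcs among the corridors. Below, graphs are undirected and "disjoint" means node-disjoint.

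A set is *node-well-linked* in a graph if any two disjoint subsets of it, of equal size $j$, are joined by $j$ disjoint paths. We use the following part of Theorem 2.3 of Chuzhoy and Tan (2021), for a hairy path-of-sets system of length four. Here $F_1,\dots,F_4$ are the side clusters of the system and $F_0$ is the rest.

**Lemma 1 (Chuzhoy and Tan).** *There are absolute constants $c_1,c_2$ with the following property. If integers $w,b>1$ satisfy $b/\log^{c_2}b>c_1w$, then every graph of treewidth at least $b$ has subgraphs $F_0,\dots,F_4$ such that:*

*(i) $F_1,\dots,F_4$ are disjoint, and for $i\ge1$ the set $Y_i:=V(F_0)\cap V(F_i)$ has $w$ nodes, each of degree one in $F_0$;*

*(ii) $Y_i$ is node-well-linked in $F_i$;*

*(iii) $F_0$ has node-well-linked sets $A_1,\dots,A_4$ of size $w$. It contains $w$ disjoint $A_i$–$Y_i$ paths for each $i$, and $w$ disjoint $A_i$–$A_{i+1}$ paths for each $i<4$.*

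Call this a *system of width $w$*, and put $Y_0:=Y_1\cup\dots\cup Y_4$. For $i=0,\dots,4$, let $\lambda_i(X)$ be $|Y_i|$ minus the largest number of nodes of $Y_i$ in one component of $F_i-X$. Then
$$\lambda_i(X)\le4|X|\quad(i\ge1),\qquad\lambda_0(X)\le36|X|.\tag{2}$$

To see this, delete $x=|X|$ nodes from a graph with a node-well-linked set. However the components are divided into two groups, one group has at most $x$ nodes of the set. If some component has more than $x$ of them, it therefore misses at most $2x$. Otherwise the components hold at most $3x$ in total, since we could else collect a group holding between $x+1$ and $2x$ and leave more than $x$. In that case the set has at most $4x$ nodes. This proves the first bound, which applies also to each $A_i$ in $F_0$.

If $w>9x$, the $A_i$–$A_{i+1}$ paths show that a single component of $F_0-X$ contains all but $4x$ nodes of every $A_i$. That component contains all but $5x$ nodes of each of $Y_1,\dots,Y_4$. If $w\le9x$, then $|Y_0|\le36x$. This proves (2).

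Lemma 1 does not say where the system lies, and it could be cut off from the terminals. The next lemma excludes this. Its Step 1 follows Diestel et al. (1999), and its Step 2 is an edge-deletion argument in the spirit of Chuzhoy (2015).

**Lemma 2.** *Let $M$ have a hideout of order $\theta$, let $1\le\kappa\le h(\theta)$, and put $q:=8000\kappa$. Then $H_M$ contains a system of width $w=100q$ such that, for each terminal, $G^\circ$ has $q$ disjoint paths from the neighbors of that terminal to $Y_0$.*

**Proof.** A *separation* of a graph on $V$ is a pair $(Q_1,Q_2)$ with union $V$ and no edge between $Q_1\setminus Q_2$ and $Q_2\setminus Q_1$. Call $T\subseteq V$ *inseparable* if every separation satisfies $|Q_1\cap Q_2|\ge\min_i|T\cap Q_i|$.

*Step 1: an inseparable set.* Let $\vartheta:=\lfloor\theta/2\rfloor$, and choose $T$ with $|T|\le\vartheta$ to minimize $|\beta(T)|$. No $X$ with $|X|<\vartheta$ has $\beta(X)\subseteq\beta(T)$, since adding a node of $\beta(X)$ to $X$ would give a better choice.

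It follows that $\beta(X)$ meets $T$ whenever $|X|<\vartheta$, as otherwise $\beta(X)=\beta(X\cup T)\subseteq\beta(T)$. In particular, $|T|=\vartheta$. Moreover,
$$|T\cap\beta(X)|\ge|T|-|X|\qquad\text{whenever }|X|<\vartheta.\tag{3}$$
Indeed, otherwise $X':=X\cup(T\cap\beta(X))$ would have fewer than $\vartheta$ nodes, and $\beta(X')$ would miss $T$.

Suppose that a separation of $H_M$ has $Z:=Q_1\cap Q_2$ with $|Z|<\min_i|T\cap Q_i|$. By symmetry, assume that $\beta(T\cup Z)\subseteq Q_2\setminus Q_1$. The neighbors of this component lie in $X:=Z\cup(T\setminus Q_1)$, and $|X|<\vartheta$. Hence $\beta(X)=\beta(T\cup Z)\subseteq\beta(T)$, a contradiction. So $T$ is inseparable in $H_M$.

Let $H$ be an edge-minimal spanning subgraph of $H_M$ in which $T$ is inseparable. A graph of treewidth $b$ has a separation with $|Q_1\cap Q_2|\le b+1$ and at least a third of $T$ in each $Q_i$ (Robertson and Seymour 1986). Thus $H$ has treewidth at least $\vartheta/3-1$. If $C$ is large enough, then $q\le\vartheta$ and Lemma 1 gives a system of width $100q$ in $H$.

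By (2), for $|X|<4q$ a unique component $B(X)$ of $H-X$ contains more than half of $Y_0$. This component can only shrink as $X$ grows.

*Step 2: $B(X)$ meets $T$ whenever $|X|<2q$.* Otherwise, choose a counterexample with $B:=B(X)$ as small as possible, and take an edge $e=vv'$ inside $B$. By minimality, $H-e$ has a separation with $|Q_1\cap Q_2|<\min_i|T\cap Q_i|$. Put $Z:=B\cap Q_1\cap Q_2$.

The pair $(Q_1\setminus B,\ Q_2\cup B\cup X)$ is a separation of $H$, because $e$ lies in $B$ and all neighbors of $B$ lie in $X$. Its sides contain $T\cap Q_1$ and $T\cap Q_2$, respectively. They share $|Q_1\cap Q_2|-|Z|+|X\setminus Q_2|$ nodes. Since $T$ is inseparable in $H$, we get $|X\setminus Q_2|>|Z|$. Symmetrically, $|X\setminus Q_1|>|Z|$.

Hence $B':=B(X\cup Z\cup\{v\})$ is defined, and it is a proper subset of $B$. It is connected in $H-e$ and avoids $Q_1\cap Q_2$, so we may assume that $B'\subseteq Q_1\setminus Q_2$. Its neighbors in $H$ then lie in $X':=(X\cap Q_1)\cup Z\cup\{v\}$, and $|X'|\le|X|$. Thus $B(X')=B'$ is a smaller counterexample, a contradiction.

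*Step 3: reaching the terminals.* Let $|X|<q$. Then $B(X)$ contains more than $|X|$ nodes of $T$, since otherwise adding them to $X$ would contradict Step 2. By (3), $B(X)$ meets $\beta(X)$, and so lies inside it. Thus $\beta(X)$ meets $Y_0$. By Definition 4(ii), $X$ does not separate $Y_0$ from the neighbors of either terminal in $G^\circ$. Menger's theorem gives the paths. ■

The paths just found may run through the system and destroy it. A rerouting lemma, similar to that of Conforti et al. (2003), limits the damage.

**Lemma 3.** *Let $\Sigma$ be a subgraph of $\Gamma$, let $Y\subseteq V(\Sigma)$, and suppose that $\Gamma$ has $q$ disjoint paths from a set $O$ to $Y$. Then there are $q$ such paths, each meeting $Y$ only at its last node, and a set $X$ consisting of one node from each, such that:*

*(i) from its node in $X$ onward, each path lies in $\Sigma$;*

*(ii) no earlier node of a path lies in a component of $\Sigma-X$ that meets $Y$.*

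**Proof.** Choose the paths, each stopped at its first node in $Y$, to use as few edges outside $\Sigma$ as possible. Let $O'$ be their first nodes, and let $\Gamma'$ be their union with $\Sigma$. Every minimum $O'$–$Y$ separator in $\Gamma'$ consists of one node from each path. Let $X$ be the minimum separator closest to $Y$. By the lattice property of minimum cuts, on every path its node comes no earlier than that of any other minimum separator.

Let $e$ be a path edge outside $\Sigma$. By the choice of the paths and Menger's theorem, some $q-1$ nodes separate $O'$ from $Y$ in $\Gamma'-e$. They lie on the other $q-1$ paths. Adding the later end of $e$ gives a minimum separator in $\Gamma'$. So $e$ precedes $X$, which proves (i). A node preceding $X$ is connected to $O'$ in $\Gamma'-X$, which proves (ii). ■

**Lemma 4.** *Let $M$ have a hideout of order $\theta$, and let $1\le\kappa\le h(\theta)$. There are disjoint subgraphs $K_1,K_2$ of $H_M$, sets $R_i\subseteq V(K_i)$, and a family of mutually disjoint paths in $G^\circ$ consisting of:*

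- *$10\kappa$ entry paths from neighbors of $1$ to $R_1$, and $10\kappa$ exit paths from neighbors of $n$ to $R_2$, each meeting $K_1\cup K_2$ only at its last node;*
- *$34\kappa$ corridors in $H_M$ from $R_1$ to $R_2$, each meeting $K_1\cup K_2$ only at its ends.*

*Moreover, whenever $|X|\le\kappa$, some component of $K_i-X$ contains all but at most $8\kappa$ nodes of $R_i$.*

**Proof.** Take $q$ and the system from Lemma 2, and put $j:=20\kappa=q/400$.

*Step 1: the cores.* For each terminal $v\in\{1,n\}$, apply Lemma 3 to its $q$ paths, with $\Gamma=G^\circ$, $\Sigma=F_0\cup\dots\cup F_4$ and $Y=Y_0$. Call the resulting set $X^v$. The $F_i$ overlap only in $Y_0$, so the final segment of each path, from $X^v$ onward, lies in a single $F_i$.

Keep $q/5$ paths whose final segments lie in the same $F_i$, and let $O^v$ be their first nodes. Only Lemma 1(i) and (2) are used from now on. We may therefore renumber so that the subgraph selected for each terminal is $F_0$, $F_3$ or $F_4$.

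For $i=1,2$, choose $X_i^*\supseteq X^1\cup X^n$ to maximize $\lambda_i(X_i^*)-8|X_i^*|$. The maximum is at least $-16q$, and by (2) it is at most $-4|X_i^*|$. So $|X_i^*|\le4q$. Let $K_i$ be the component of $F_i-X_i^*$ that contains all but at most $16q$ nodes of $Y_i$.

For $|X|\le\kappa$, maximality gives $\lambda_i(X_i^*\cup X)\le\lambda_i(X_i^*)+8\kappa<w/2$. Therefore
$$\text{some component of }K_i-X\text{ contains all but at most }8\kappa\text{ nodes of }Y_i\cap K_i.\tag{4}$$

Now let $\Gamma$ be the union of $F_0$ and the kept paths. By Lemma 3(ii) and the choice of $X_i^*$, a kept path avoids $K_1\cup K_2$ up to and including its node in $X^v$. After that, it can meet $K_1\cup K_2$ only at its last node, and only through an edge of $F_0$. Hence
$$\text{every node of }\Gamma\text{ in }K_1\cup K_2\text{ has degree one in }\Gamma\text{ and lies outside }O^1\cup O^n.\tag{5}$$

*Step 2: the corridors.* The sets $Y_1\cap K_1$ and $Y_2\cap K_2$ each have at least $84q$ nodes. By (2), fewer than $q$ nodes cannot separate them in $F_0$. So $F_0$ has $q$ disjoint paths between them, which we call corridors. Let $R_i$ be the set of their ends in $K_i$.

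*Step 3: reaching the corridor ends.* Fix $v\in\{1,n\}$ and $i\in\{1,2\}$, and let $|X|<2j$. At least $q/5-|X|>36|X|$ of the kept paths of $v$ avoid $X$. By (2), one of them ends in the component of $F_0-X$ that contains most of $Y_0$. That component also meets $R_i$. Hence $\Gamma$ has $2j$ disjoint $O^v$–$R_i$ paths.

Apply Lemma 3 to these paths, with $\Sigma$ the union of the corridors and $Y=R_i$. The resulting paths touch at most $2j$ corridors. Let $\Gamma'$ be the union of the four families so obtained. It is disjoint from at least $q-8j\ge34\kappa$ corridors, and we retain $34\kappa$ of these.

*Step 4: making entries and exits disjoint.* Give every node of $\Gamma'$ capacity one. Attach a source of capacity $j$ to each of $O^1$ and $O^n$, and a sink of capacity $j$ to each of $R_1$ and $R_2$. A cut of capacity below $2j$ removes at most one of these four sources and sinks, and fewer than $2j$ nodes. It therefore leaves one of the paths from Step 3 usable.

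So there is an integral flow of value $2j$. It consists of $2j$ disjoint paths, with $j$ starting from each source and $j$ ending at each sink. As many of them run from $O^1$ to $R_1$ as from $O^n$ to $R_2$. After exchanging the names of the two cores if necessary, this common number is at least $j/2=10\kappa$.

These paths give the entry and exit paths. Statement (5) gives the required intersections with $K_1\cup K_2$, and (4) gives the last claim. ■

**Proof of Theorem 2.** Let the budget be $\kappa:=\min\{k,h(\theta)\}$. We may assume that $\kappa\ge1$. Take the structure of Lemma 4, and let $N_1$ consist of node $1$, the nodes of the entry paths, and the nodes of $K_1$. Call the first arc of each corridor, directed away from $K_1$, its *gate*. Every gate leaves $N_1$.

Arcs that do not leave $N_1$ have known cost $0$. Gates have bounds $[0,1]$. All other arcs leaving $N_1$ have known cost $1$. Draw $\kappa$ gates independently and uniformly, with replacement. The drawn gates cost $0$ and the other gates cost $1$. Blocking the drawn gates shows that $z^*\ge1$.

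Consider any decision $I$. Form $X$ by choosing one inner end of each arc of $I$ that has one, so that $|X|\le\kappa$. Let $K_i'$ be the component of $K_i-X$ given by Lemma 4. At most $9\kappa$ entry paths meet $X$ or end outside $K_1'$. Fix an entry path that does neither, and likewise an exit path.

Call a corridor *good* if it avoids $X$ and joins $K_1'$ to $K_2'$. At most $17\kappa$ corridors, that is, at most half, are not good. All these choices depend only on $I$.

Each good corridor yields a simple $1$–$n$ path in $G(I)$. The path follows the fixed entry path, crosses $K_1'$, follows the corridor, crosses $K_2'$, and follows the fixed exit path in reverse. Here we use that $G$ is two-way. The only arc of this path that leaves $N_1$ is the gate.

If some good corridor has a drawn gate, its path costs $0$, and we let the evader take such a path. The cores and corridors are unmonitored, so the feedback is then a value $f(I)$ that does not depend on the draw. Otherwise he takes any fixed shortest path. For a given $I$, this second case has probability at most $2^{-\kappa}$.

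Fix a deterministic policy, and let $I^0,I^1,\dots$ be its decisions when every feedback is given by $f$. This sequence does not depend on the draw. With probability at least $1-t2^{-\kappa}$, the first $t$ periods of the actual play follow it and have cost $0$. So the expected time-stability and the expected regret are both at least
$$\sum_{t=1}^{2^\kappa}\left(1-t2^{-\kappa}\right)=\tfrac12(2^\kappa-1).$$
By averaging, for every randomized policy some draw attains this bound. ■

### A.3. The Trade-Off

**Proof of Theorem 3.** We use a potential of the kind familiar from well-linked decompositions (Chekuri and Chuzhoy 2016; see also Gupta et al. 2019). Put $b:=\Delta\theta\le\varepsilon r/17$.

Consider partitions of $V$ whose parts are labeled *open* or *closed*, where every closed part has perimeter at most $r$. The *load* $\mu(v)$ of a node counts its links that leave its part, including links to terminals. If the part is open, the load also counts the monitored links of $v$ inside the part. Writing $\mu(U)=\sum_{v\in U}\mu(v)$, choose a labeled partition that minimizes
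$$\Psi:=\mu(V)+\varepsilon\sum_{U\text{ open}}\big(\mu(U)-r/4\big)^+.$$

Let $e_0\le|E_0|$ be the number of links between $V$ and the terminals. Comparison with the single open part $V$ gives $\Psi\le(1+\varepsilon)(2|M\setminus E_0|+e_0)$. If $y$ links join different parts, then $2y+e_0\le\Psi$. Hence $y+|E_0|\le(1+\varepsilon)|M|$.

Since $p(U)\le\mu(U)$, it remains to show that every open part has load at most $r$. Suppose that an open part $U$ has $\mu(U)>r$. We construct a hideout of order $\theta$.

*Claim 1. If $|X|<\theta$, some component $K(X)$ of $H_M[U]-X$ has load greater than $\mu(U)-r/2$.*

Suppose not. The components have total load at least $\mu(U)-b>r/4$. If one of them has load at least $r/4$, call it $U_1$. Otherwise, form $U_1$ by collecting components until their load first reaches $r/4$. In both cases, $U_1$ and $U\setminus U_1$ each have load at least $r/4$.

Every unmonitored link between these two sets has an end in $X$, so there are at most $b$ such links. Splitting $U$ into these two open parts changes $\Psi$ by at most
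$$2b+\varepsilon(2b-r/4)\le4b-\varepsilon r/4<0.$$
This contradiction proves the claim.

Since $K(X)$ carries more than half of the load of $U$, it is unique and can only shrink as $X$ grows. Let $\beta(X)$ be the component of $H_M-X$ that contains it. Then $\beta$ satisfies Definition 4(i).

*Claim 2. The map $\beta$ satisfies Definition 4(ii).*

By symmetry, suppose that the component of $G^\circ-X$ containing $K(X)$ has no neighbor of $1$. That component has $d+d_1\le b$. Choose $W$ with $K(X)\subseteq W\subseteq V$ to minimize $d(W)+d_1(W)$, so that $d(W)\le p(W)\le b$. Make $W$ a new closed part, and remove its nodes from all other parts.

We first check that each old closed part $U'$ keeps perimeter at most $r$. Since $W\setminus U'$ contains $K(X)$ and $d_1$ is monotone, the choice of $W$ gives $d(W\setminus U')\ge d(W)$. Every cut function satisfies
$$d(U'\setminus W)+d(W\setminus U')\le d(U')+d(W).\tag{6}$$
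Hence $d(U'\setminus W)\le d(U')$, and so $p(U'\setminus W)\le p(U')$.

Loads can increase only through the at most $b$ links between $W$ and $V\setminus W$. Thus $\mu(V)$ increases by at most $2b$, and the loads outside $W$ increase by at most $b$ in total. The term of $U$ in the sum defining $\Psi$ exceeded $3r/4$, whereas the old load of $U\setminus W$ is less than $r/2$. So $\Psi$ changes by at most $2b+\varepsilon(b-r/2)<0$. This contradiction proves the claim.

Thus $\beta$ is a hideout of order $\theta$, contrary to the hypothesis. ■

**Proof of Theorem 4.** Part (a) follows from Theorem 1. Part (b) is trivial if $\theta=0$. Otherwise, Theorem 3 shows that $M$ has a hideout of order $\theta$, and Theorem 2 applies. ■

### A.4. Computing Layouts

**Proof of Proposition 1.** We cover $V$ greedily and then uncross, following Svitkina and Tardos (2004); see also Bansal et al. (2014).

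We use a theorem of Räcke (2008), in the form given by Williamson and Shmoys (2011, Chapter 15). For any graph, one can compute in polynomial time a family of capacitated trees on its nodes with two properties. Every cut has at least its original capacity in every tree, and at most $\alpha=O(\log n)$ times that capacity in some tree.

The perimeter $p(U)$ is the smaller of the capacities of the cut $U$ in two graphs, each obtained from the graph of all links by deleting one terminal. Given $W\subseteq V$ and $j$, dynamic programming on the trees therefore finds a set $U\subseteq V$ with $|U\cap W|=j$ whose perimeter is within a factor $\alpha$ of the minimum.

Let $W$ be the set of nodes not yet covered. The perimeters in an optimal $r$-zoning sum to at most $2\varphi(r)$. So one of its zones $U$ meets $W$ and has $p(U)/|U\cap W|\le2\varphi(r)/|W|$. By trying all $j\ge1$, we find a set $U$ with
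$$p(U)\le\alpha r\qquad\text{and}\qquad\frac{p(U)}{|U\cap W|}\le\frac{2\alpha\varphi(r)}{|W|}.$$
Add it to the cover and repeat. The perimeters of the chosen sets sum to at most $2\alpha\varphi(r)(1+\ln n)$.

If two sets overlap, (6) shows that the overlap can be removed from one of them without increasing its perimeter. Doing so repeatedly yields an $\alpha r$-zoning whose layout has at most $|E_0|+\alpha\varphi(r)(1+\ln n)$ links. ■

**Proof of Corollary 1.** Let $\alpha'=O(\log^2n)$ be the factor on the number of links in Proposition 1. Run its algorithm for $r=\Delta,\Delta+1,\dots$, and return the first layout $M'$ with at most $2\alpha'\sigma$ links. This happens by $r=m$, because $\varphi(m)=|E_0|$.

Fix $M$ and $k$, and put $g:=\log_2(2\tau^*(M,k)+2)\ge1$. If $k\le g$, then $\tau^*(M',k)\le(m+1)^g$, which suffices.

Otherwise, Theorem 2 shows that every hideout for $M$ has $h(\theta)\le g$. Every hideout also has $\theta\le n$. Hence $M$ has no hideout of some order $\theta_0=O(g\log^Cn)$. By Theorem 3, $\varphi(17\Delta\theta_0)\le2\sigma$, so the algorithm stops at some $r\le17\Delta\theta_0$. Theorem 1 gives $\tau^*(M',k)\le m^{O(r\log n)}\le2^{g\Delta\,\mathrm{polylog}\,m}$. ■

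### A.5. Grids

**Proof of Corollary 2.** For the upper bound, divide the grid into squares of side $b=\lceil4/\delta\rceil$, truncated at the border. The layout has at most $2L^2/b+2L\le\delta L^2$ links. Apply Theorem 1 with $r=4b$ and $\nu\le1+4b^2$.

For the lower bound, let $r=\lfloor1/(8\delta)\rfloor$, so that $\Delta=4\le r<L$. Let $p(U)\le r$. A row that meets $U$ either contains a link counted by $d(U)$, or lies inside $U$ and contributes to both $d_1(U)$ and $d_n(U)$. So $U$ meets at most $r$ rows, and misses some row. Every column that meets $U$ then contains a link counted by $d(U)$. Hence $|U|\le r\,d(U)$.

Summing over zones gives $\varphi(r)\ge L^2/(2r)\ge4\delta L^2$. Now apply Theorem 4(b) with $\varepsilon=1$, noting that $\lfloor r/68\rfloor=\lfloor1/(544\delta)\rfloor\le k$.

For the last statement, the upper bound is at most $m^a$ when $\delta$ is a sufficiently large multiple of $\log\log m/\log m$. The lower bound exceeds $m^a$ when $1/\delta$ is a sufficiently large multiple of $\log m\,(\log\log m)^C$. ■

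**Proof of Corollary 3.** The blind graph is a bond percolation with parameter $1-\rho$, and the critical value is $1/2$ (Kesten 1980).

(a) Below the critical value, cluster sizes have exponential tails (Grimmett 1999, Theorem 6.75). With probability tending to one, all components of $H_M$ therefore have $O(\log L)$ nodes. Use these components as zones. Their layout is contained in $M$, and Theorem 1 gives $\tau^*(M,k)\le m+n\,8^{O(\log L)}$.

(b) Above the critical value, there is an $\alpha>0$ such that, with probability tending to one, $H_M$ has at least $\alpha L$ link-disjoint left–right crossings (Grimmett 1999, Lemma 11.22). The same holds for top–bottom crossings. A node lies on at most four crossings of each family, so any $X$ with $|X|<\theta:=\lfloor\alpha L/4\rfloor$ misses a crossing of each kind.

Every left–right crossing meets every top–bottom crossing. Hence all crossings that avoid $X$ lie in one component $\beta(X)$ of $H_M-X$, and this component meets both outer columns. So $\beta$ is a hideout of order $\theta$, and Theorem 2 applies. ■
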